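\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\En}{\mathcal E}
\newcommand{\Risk}{\mathcal R}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf 1}

\title{What is the mini-max rate of sparse deep ReLU networks?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Golestaneh, Taheri and Lederer showed that deep ReLU networks with $\ell_1$-bounded weights and Gaussian inputs cannot be learned faster than $\sqrt{\log(d)/n}$ when the input dimension $d$ is large enough. We determine the mini-max risk of their class up to numerical constants, jointly in the sample size $n$, the dimension, the depth, and the widths. For a fixed signal-to-noise ratio, the only requirement is that the first layer has of order $\sqrt n$ weights or more. The rate is $\sqrt{\log(d)/n}$ only while $n$ is polynomial in $d$. It then passes through two intermediate phases and ends at $d^{-3/4}\sqrt{\log d}\;n^{-(d+2)/(2d+1)}$. The depth enters only through the scale of the weights. Our main tool is a pair of matching bounds for the metric entropy, with constants that depend on neither the dimension nor the architecture.
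\end{abstract}

\section{Introduction}
Norm constraints allow large neural networks to generalize from comparatively few samples. How few is known only in part: the available upper and lower bounds are tailored either to very large or to fixed input dimension, and the sharpest ones concern a single hidden layer.

Most upper bounds for deep networks decay like $1/\sqrt n$, up to logarithms \citep{NTS15,GRS18,TXL21}. For networks with $L$ layers, bounded inputs, and bounded $\ell_1$-path norm, the complexity bounds of \citet{GRS18} and \citet{BK19} have order $\sqrt{(L+\log d)/n}$.

Lower bounds of order $\sqrt{\log(d)/n}$ were proved by \citet{BK17} for shallow networks with sinusoidal and polynomial activations. \citet{GTL25} obtained such a bound for deep $\ell_1$-constrained ReLU networks with Gaussian inputs. Their packing selects about $\sqrt{n/\log d}$ of the $d$ neurons $\max\{0,x_j\}$, so their condition that $d$ be large enough means that $d$ exceeds a power of $n$. This leaves open what happens for larger samples, and whether a packing that exploits the deeper layers would give more.

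We answer both questions by proving \textbf{matching lower and upper bounds} for the model of \citet{GTL25}, \textbf{without any relation between $n$, $d$, and $L$}.

\paragraph{The technical contributions of this paper:}
\begin{enumerate}
\item We prove a mini-max lower bound for every architecture and every sample size, and an upper bound that matches it up to a numerical constant under mild conditions on the first layer and the noise (Theorem~\ref{thm:main}).
\item We characterize the problems for which $\sqrt{\log(d)/n}$ is the true rate, and we find the order of the sample complexity (Corollaries~\ref{cor:iff} and~\ref{cor:n}).
\item We give matching bounds for the metric entropy of the networks, uniformly in the dimension and the depth (Lemmas~\ref{lem:pack} and~\ref{lem:cover}).
\end{enumerate}

\paragraph{The broader implication:}
\begin{itemize}
\item Under these constraints, the statistical cost of a network is set by its first layer and by the overall scale of its weights. Once the first layer has about $\sqrt n$ weights, it makes no difference to the rate whether the later layers have one neuron each or arbitrarily many.
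\end{itemize}

\paragraph{Other related works:}
For one hidden layer with biases on a bounded domain of fixed dimension, \citet{SX24} found the entropy exponent $2d/(d+3)$. The corresponding rate $n^{-(d+3)/(2d+3)}$ was established up to logarithms by \citet{PN23}, \citet{YZ24}, and \citet{LLS26}. Our last phase has this exponent with $d-1$ in place of $d$, because our networks have no biases. The constants in those results depend on $d$, so they cannot detect the earlier phases. \citet{LDC24} track the dimension in an upper bound with a weaker exponent. For deep networks with row-wise constraints, a larger class than ours, \citet{NN26} place the entropy exponent between $2d/(d+3)$ and $2$. \citet{OB24} obtain tight covering numbers in terms of the number of parameters.

Our proofs borrow several ideas. Splitting a dictionary into cells to bound the entropy of its convex hull goes back to \citet{BP90} and \citet{M96}, and \citet{SX24} combine it with local approximation. Packings from codes and Hermite polynomials appear in \citet{BK17}. Networks are unfolded into trees in \citet{NTS15} and \citet{EW20}, and it is known that layer-wise penalties induce $\ell_q$-sparsity with $q<1$ \citep{ZW23}. The passage from entropy to risk follows \citet{YB99}. The main new ingredients are a two-level packing, in which each neuron has a sparse skeleton and a finer perturbation, and a projection which shows that this packing is optimal.

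\paragraph{Organisation:}
Section~\ref{sec:main} states the model and the main theorem. Section~\ref{sec:tech} presents the entropy bounds, from which Section~\ref{sec:proof} derives the theorem. Section~\ref{sec:concl} concludes. Auxiliary results and the remaining proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

\section{Problem formulation and main result}\label{sec:main}
We work in the setting of \citet{GTL25}. The data are
\[
y_i=f^*(x_i)+\xi_i,\qquad i\in\{1,\dots,n\},
\]
where $x_i\sim\mathcal N(0,I_d)$ and $\xi_i\sim\mathcal N(0,\sigma^2)$ are all independent. As there, we assume $d\ge10$ throughout. With $\phi(t)=\max\{0,t\}$ acting coordinate-wise, the networks are
\[
f_\Theta(x)=W^L\phi\bigl(\cdots W^1\phi(W^0x)\bigr),\qquad W^l\in\R^{h_{l+1}\times h_l},\quad h_0=d,\quad h_{L+1}=1 .
\]
Write $|\cdot|_q$ for the entry-wise $\ell_q$-norm. The target $f^*$ belongs to
\[
\F:=\Bigl\{f_\Theta:\ \sum_{l=1}^L|W^l|_1\le v_s,\quad \max_j|W^0_{j,\cdot}|_1\le v_0\Bigr\}.
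\]
Let $\|\cdot\|$ be the norm of $L_2(\mathcal N(0,I_d))$. For an increasing $\Phi:[0,\infty)\to[0,\infty)$, the mini-max risk is
\[
\Risk(\Phi):=\inf_{\widehat f}\sup_{f^*\in\F}\E\,\Phi\bigl(\|\widehat f-f^*\|\bigr),
\]
and $\Risk$ denotes this risk for $\Phi(t)=t^2$. The letters $c,C$ stand for positive numerical constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

The rate depends on the scale, the effective sample size, and the first width,
\[
V:=v_0(v_s/L)^L,\qquad s:=nV^2/\sigma^2,\qquad h:=h_1 .
\]
For $t>0$, let $m(t)$ be the smallest $m\in\{1,\dots,d\}$ with $(ed/m)^m\ge t$, and let $m(t)=d$ if there is none. Define
\[
H(b):=\log\binom{d+b}{d},\qquad
\Gamma(m,y):=\frac1{\sqrt m}\min\Bigl\{\frac{H(m^2)}{m^2},\ \log(e+y)\Bigr\},
\]
and
\begin{equation}\label{eq:psi}
\psi:=\min\biggl\{1,\ \Gamma\Bigl(m,\frac{hd\,m^{1/4}}{\sqrt s}\Bigr)^{1/2}\,s^{-\frac{d+2}{2d+1}}\biggr\}\qquad\text{with }m=m(s).
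\end{equation}

\begin{theorem}[Mini-max risk of ReLU feed-forward networks]\label{thm:main}
For all $n\ge1$, $d\ge10$, $L\ge1$, all widths $h_1,\dots,h_L\ge1$, all $\sigma,v_0,v_s>0$, and every increasing $\Phi$,
\begin{align}
\Risk(\Phi)&\ge\frac12\,\Phi\Bigl[cV\sqrt{\min\{\psi,\ hd/s\}}\Bigr],\label{eq:lower}\\
\Risk&\le CV^2\Bigl(\psi+\min\Bigl\{\frac{V^2}{\sigma^2}\,\psi,\ \frac{\log^7(nd)}{n}\Bigr\}\Bigr).\label{eq:upper}
\end{align}
In particular, if $hd\ge\sqrt s$, and if $\sigma\ge V$ or $n\psi\ge\log^7(nd)$, then
\[
\Risk\asymp V^2\psi .
\]
\end{theorem}

The condition $n\psi\ge\log^7(nd)$ holds for any given $d,\sigma,V$ once $n$ is large. If $h\ge\sqrt s$, the term $\log(e+y)$ in $\Gamma$ is inactive, and
\[
\psi=\min\Bigl\{1,\ m^{-5/4}\sqrt{\log\tbinom{d+m^2}{d}}\;s^{-\frac{d+2}{2d+1}}\Bigr\}.
\]
Table~\ref{tab} spells out this formula. Its second row is the rate of \citet{GTL25}, since $V^2\sqrt{\log(d)/s}=\sigma V\sqrt{\log(d)/n}$.

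\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
Effective sample size & Order of $m$ & Order of $\psi$\\
\midrule
$s\le\log d$ & $1$ & $1$\\
$\log d\le s\le d^{O(1)}$ & $1$ & $\sqrt{\log(d)/s}$\\
$\log d\le\log s\le\sqrt d\log d$ & $\log s/\log d$ & $m^{-1/4}\sqrt{\log(e+d/m^2)/s}$\\
$\sqrt d\log d\le\log s\le d$ & $\log s/\log(ed/\log s)$ & $m^{-5/4}\sqrt{d\log(e+m^2/d)/s}$\\
$\log s\ge d$ & $d$ & $d^{-3/4}\sqrt{\log d}\;s^{-(d+2)/(2d+1)}$\\
\bottomrule
\end{tabular}
\caption{The phases of the rate for $h\ge\sqrt s$, at any depth and for any later widths.}\label{tab}
\end{table}

\begin{corollary}[Exact range of the rate $\sqrt{\log(d)/n}$]\label{cor:iff}
Along any sequence of problems with $d\to\infty$ and $V/\sigma$ bounded, $\Risk$ has the order $\sigma V\sqrt{\log(d)/n}$ if and only if
\[
\liminf\frac{s}{\log d}>0,\qquad \limsup\frac{\log s}{\log d}<\infty,\qquad \liminf\frac{\log(hd/\sqrt s)}{\log d}>0 .
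\]
\end{corollary}

Thus, the lower bound of \citet{GTL25} extends to every polynomial sample size, and it fails beyond.

\begin{corollary}[Sample complexity]\label{cor:n}
Let $\sigma\ge V$, $0<\varepsilon\le cV$, and $h\ge(V/\varepsilon)^2$. The smallest $n$ with $\Risk\le\varepsilon^2$ satisfies
\[
n\asymp\frac{\sigma^2}{V^2}\;m^{-5/2}\log\binom{d+m^2}{d}\Bigl(\frac V\varepsilon\Bigr)^{4-\frac6{d+2}},\qquad m=m(V/\varepsilon).
\]
\end{corollary}

\section{Technical results}\label{sec:tech}
Let $N(\eps,\A)$ be the smallest number of closed balls of radius $\eps$, with arbitrary centers, that cover $\A$. Put $[k]:=\{1,\dots,k\}$, $\phi_w(x):=\phi(w^\top x)$, and
\[
\G:=\Bigl\{\sum_{i=1}^ha_i\phi_{w_i}:\ |a|_1\le1,\ \max_i|w_i|_1\le1\Bigr\}.
\]
Let $\G^+$ be the subset with all $a_i\ge0$. Then
\begin{equation}\label{eq:embed}
V\G^+\subset\F .
\end{equation}
Indeed, give $W^0$ the rows $v_0w_i$, give $W^1$ the first row $(v_s/L)a$, set $W^l_{11}=v_s/L$ for $l\ge2$, and set all other entries to zero. The later activations then act on a non-negative function and leave it unchanged.

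The entropy is described by
\[
\En(\eps):=\Gamma\bigl(m,\ hd\sqrt m\,\eps^2\bigr)\,\eps^{-p},\qquad m=m(1/\eps),\qquad p:=\frac{2(d-1)}{d+2}\in[3/2,2).
\]

\begin{lemma}[Lower bound for the packing numbers]\label{lem:pack}
Let $\eps\in(0,1]$ satisfy $\En(\eps)\le hd$. There is a finite set $\A\subset\G^+$ with pairwise distances at least $c\eps$, with $|\A|\ge10$, and with $\log|\A|\ge c\En(\eps)$.
\end{lemma}

\begin{lemma}[Upper bound for the covering numbers]\label{lem:cover}
For all $\eps\in(0,1]$, it holds that $\log N(\eps,\F/V)\le C\En(\eps)$.
\end{lemma}

The powers of $m$ have a simple interpretation. To keep about $t$ neurons apart, we give them different supports of size $m\asymp m(t)$. An $\ell_1$-normalized neuron on such a support has norm about $m^{-1/2}$. Only its Hermite components of degree of order $m$ and higher distinguish it from the other neurons, which costs a factor $m^{-3/4}$. These components resolve the weight vector to Euclidean accuracy $1/m$, and the $\ell_1$-ball has entropy of order $H(m^2)$ at that accuracy.

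The next lemma explains why the depth plays no further role.

\begin{lemma}[Reduction to one hidden layer]\label{lem:depth}
Every $f\in\F/V$ is $1$-Lipschitz and satisfies $\|f\|\le1$ and $|f(x)|\le|x|_\infty$. Moreover, let $\nu$ be a probability measure with $\int x_j^2\,d\nu\le1$ for all $j$. In $L_2(\nu)$, for $\eps\in(0,1]$ and $J=\lceil1/\eps\rceil$,
\[
\log N(12\eps,\F/V)\le J\log(196J)+\sum_{j=1}^J\log N(\eps j^{9/10},\G).
\]
\end{lemma}

Finally, we relate $\En$ to the rate $\psi$.

\begin{lemma}[Regularity and balance]\label{lem:reg}
It holds that $\En(1)=\log(d+1)$ and
\begin{equation}\label{eq:reg}
c\lambda^{5/4}\le\En(\eps/\lambda)/\En(\eps)\le C\lambda^2\qquad\text{for all }\eps\in(0,1],\ \lambda\ge1 .
\end{equation}
Moreover, $s\psi\le C\En(\sqrt\psi)$, and $s\psi\asymp\En(\sqrt\psi)$ if $\psi<1$.
\end{lemma}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
\begin{proof}
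\emph{Step 1: the lower bound.}
Fix $\eps\in(0,1]$ with $\En(\eps)\le hd$, and take $\A$ from Lemma~\ref{lem:pack}. By Lemma~\ref{lem:cover} and \eqref{eq:reg}, a large numerical constant $\lambda$ ensures
\[
\log N(\lambda\eps,\A)\le\tfrac1{10}\log|\A| ,
\]
where the left-hand side vanishes if $\lambda\eps\ge1$. Put $\kappa^2:=\min\{1,\log|\A|/(10s\lambda^2\eps^2)\}$, and draw $f^*$ uniformly from $\kappa V\A$, which lies in $\F$ by \eqref{eq:embed}.

The Kullback--Leibler divergence between the laws of the data under $\kappa Vg$ and $\kappa Vg'$ is $\kappa^2s\|g-g'\|^2/2$. As in \citet{YB99}, we compare each law with the uniform mixture over the centers of a $\lambda\eps$-cover. This bounds the mutual information between $f^*$ and the data by
\[
\log N(\lambda\eps,\A)+\kappa^2s\lambda^2\eps^2/2\le0.15\log|\A| .
\]
Since $0.15+\log2/\log10<1/2$, Fano's inequality (Lemma~\ref{lem:fano}) gives
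\begin{equation}\label{eq:loweps}
\Risk(\Phi)\ge\tfrac12\Phi\Bigl[cV\sqrt{\min\{\eps^2,\En(\eps)/s\}}\Bigr].
\end{equation}
Now let $\eps$ be the first of the numbers $\min\{1,2^j\sqrt\psi\}$, $j=0,1,\dots$, with $\En(\eps)\le hd$. It exists because $\En(1)\le d$. If $j=0$, then $\En(\eps)\ge cs\psi$ by Lemma~\ref{lem:reg}. If $j>0$, then $\En(\eps)\ge chd$ by \eqref{eq:reg}. In both cases, \eqref{eq:loweps} yields \eqref{eq:lower}.

\emph{Step 2: the empirical error of least squares.}
Dividing the responses by $V$, we may assume $V=1$. Fix $\eps\in(0,1]$. Lemma~\ref{lem:cover} and \eqref{eq:reg} provide an $\eps$-net $\mathcal M\subset\F$ with $\log|\mathcal M|\le C\En(\eps)$. Let $\widehat f$ be the least-squares estimator over $\mathcal M$, and let $f_0\in\mathcal M$ be closest to $f^*$. Write $\widehat\Delta:=\widehat f-f_0$, and let $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ be the empirical norm and inner product.

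By definition, $\|\widehat f-f^*\|_n^2\le\|f_0-f^*\|_n^2+2\langle\xi,\widehat\Delta\rangle_n$. Hence $\|\widehat\Delta\|_n^2\le4\|f_0-f^*\|_n^2+4\langle\xi,\widehat\Delta\rangle_n$, and so
\[
\|\widehat\Delta\|_n^2\le8\|f_0-f^*\|_n^2+\max_{\Delta\in\mathcal M-f_0}\bigl(8\langle\xi,\Delta\rangle_n-\|\Delta\|_n^2\bigr).
\]
Each variable $X$ in the maximum satisfies $\E\exp(nX/(32\sigma^2))=1$. Jensen's inequality therefore gives
\begin{equation}\label{eq:emp}
\E\|\widehat\Delta\|_n^2\le8\eps^2+32\log|\mathcal M|/s .
\end{equation}

\emph{Step 3: the population error.}
Each $\Delta\in\mathcal M-f_0$ is $2$-Lipschitz with $\|\Delta\|\le2$. The Gaussian Poincar\'e inequality for $\Delta^2$ gives $\E\Delta^4\le\|\Delta\|^4+16\|\Delta\|^2\le20\|\Delta\|^2$. With $e^{-t}\le1-t+t^2/2$ for $t\ge0$, we get $\E e^{-\Delta^2/20}\le e^{-\|\Delta\|^2/40}$. Thus $\E\exp\bigl(n(\|\Delta\|^2-2\|\Delta\|_n^2)/40\bigr)\le1$, and
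\[
\E\|\widehat\Delta\|^2\le2\E\|\widehat\Delta\|_n^2+40\log|\mathcal M|/n .
\]
By Lemma~\ref{lem:transfer}, the last term may be replaced by $C\log^7(nd)/n$. Combining this with \eqref{eq:emp} and restoring $V$, we obtain
\begin{equation}\label{eq:upeps}
\Risk\le CV^2\Bigl(\eps^2+\frac{\En(\eps)}s+\frac{\min\{\En(\eps),\log^7(nd)\}}n\Bigr).
\end{equation}
If $\psi<1$, we take $\eps=\sqrt\psi$ and use Lemma~\ref{lem:reg} to get \eqref{eq:upper}. If $\psi=1$, the zero estimator suffices.

\emph{Step 4: matching the bounds.}
Let $hd\ge\sqrt s$. If $s\le1$, then $\psi\le hd/s$. Otherwise, $y:=hdm^{1/4}/\sqrt s\ge1$ with $m=m(s)$, and
\[
\psi\le m^{-1/4}\sqrt{\log(e+y)/s}\le2m^{-1/4}y/\sqrt s=2hd/s .
\]
So \eqref{eq:lower} and \eqref{eq:upper} match under the stated conditions.
\end{proof}

\section{Conclusion}\label{sec:concl}
We have determined the mini-max risk of $\ell_1$-constrained deep ReLU networks with Gaussian inputs up to numerical constants. The high-dimensional rate $\sqrt{\log(d)/n}$ and the fixed-dimensional nonparametric rate are the two ends of one formula, and the depth affects this formula only through $V$.

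Two regimes remain in which our bounds hold but need not match: first layers with far fewer than $\sqrt s$ weights, and nearly noiseless data. Also, our estimator searches over a net, so the result makes no claim about efficient training.

\appendix
\section{Further technical results}\label{app:A}
Part~1 lists the known results that we use. Parts~2 and~3 state auxiliary lemmas, which are proved in Appendix~\ref{app:B}.

\subsection*{Part 1: Standard tools}
\begin{lemma}[Fano's inequality; {\citealp[Proposition 15.12]{W19}}]\label{lem:fano}
Let $f^*$ be uniform on $M$ elements of $\F$ with pairwise distances at least $2\delta$, and let $I$ be its mutual information with the data. Then $\Risk(\Phi)\ge\Phi(\delta)\bigl(1-(I+\log2)/\log M\bigr)$.
\end{lemma}

\begin{lemma}[Gilbert--Varshamov bound]\label{lem:gv}
For integers $a\ge2$ and $N\ge1$, the set $[a]^N$ contains at least $a^{cN}$ words with pairwise Hamming distances at least $N/4$.
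\end{lemma}

For a subset $T$ of a Hilbert space, let $\omega(T)$ be its Gaussian width, the expected supremum of the isonormal process over $T$. It is monotone, additive under Minkowski sums, and unchanged by translations, by $T\mapsto-T$, and by taking convex hulls.

\begin{lemma}[Gaussian widths; {\citealp[Chapters 2 and 5]{W19}}]\label{lem:gauss}\leavevmode
\begin{enumerate}
\item[(i)] (Sudakov--Fernique) A $\mu$-Lipschitz image of $T$ has width at most $\mu\,\omega(T)$.
\item[(ii)] (Concentration) If $T_1,\dots,T_M$ lie in a ball of radius $\rho$, then $\omega(\bigcup_iT_i)\le\max_i\omega(T_i)+C\rho\sqrt{\log M}$.
\item[(iii)] (Sudakov) $\log N(\eps,T)\le C\omega(T)^2/\eps^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[{\citealp[Theorem 1]{SST10}}, for the squared loss]\label{lem:sst}
Let $\mathcal D$ be a class of functions bounded by $B$ on a set $\Omega$. Let $\mathfrak R_n$ be the supremum, over all samples of size $n\ge3$ in $\Omega$, of its empirical Rademacher complexity. For an i.i.d.\ sample in $\Omega$, with probability at least $1-1/n$, every $\Delta\in\mathcal D$ satisfies
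\[
\E\Delta^2\le2\|\Delta\|_n^2+C\bigl(\mathfrak R_n^2\log^3n+B^2\log(n)/n\bigr).
\]
\end{lemma}

\subsection*{Part 2: Elementary estimates and Hermite expansions}
\begin{lemma}[The functions $H$ and $m$]\label{lem:elem}\leavevmode
\begin{enumerate}
\item[(i)] $H(b)$ increases and $H(b)/b$ decreases. For integers $b\ge1$, we have $H(b)\asymp b\log(e+d/b)$ if $b\le d$, and $H(b)\asymp d\log(e+b/d)$ if $b\ge d$. Also, $H(b)\ge\min\{b,d\}\log2$ and $d^{-3/2}\le\Gamma\le\log(d+1)$.
\item[(ii)] $m(t)$ is non-decreasing, and $m(t)\le1+\log t$ for $t\ge1$. If $A\ge1$ and $t'\le\max\{t,ed\}^A$, then $m(t')\le5A^2m(t)$.
\end{enumerate}
\end{lemma}
By (i), changing $m$ and $y$ by bounded factors changes $\Gamma(m,y)$ by a bounded factor. We use this without further mention.

Let $P_0,P_1,\dots$ be the orthonormal Hermite polynomials. Denote by $\alpha_q(b)$ and $\beta_q(b)$ the Hermite coefficients of $t\mapsto\one\{t+b>0\}$ and $t\mapsto\phi(t+b)$.

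\begin{lemma}[Hermite tails]\label{lem:herm}\leavevmode
\begin{enumerate}
\item[(i)] For $b\in\R$ and integers $m\ge1$,
\[
\sum_{q\ge m}\alpha_q(b)^2\le Cm^{-1/2}e^{-b^2/2},\qquad\sum_{q>m}\beta_q(b)^2\le Cm^{-3/2}e^{-b^2/2}.
\]
\item[(ii)] For Euclidean unit vectors $w_i$, real numbers $a_i$, and $K\ge1$,
\[
\Bigl\|\sum_ia_i\phi_{w_i}\Bigr\|^2\ge cK^{-3/2}\inf_{q\ge K}\Bigl|\sum_ia_iw_i^{\otimes q}\Bigr|_2^2 .
\]
\end{enumerate}
\end{lemma}

\subsection*{Part 3: Preliminary results for the upper bounds}
Let $\mathbb S:=\{w\in\R^d:|w|_1=1\}$, and let $\mathbb B(v,r)$ denote a closed Euclidean ball.

\begin{lemma}[Cells of the $\ell_1$-ball]\label{lem:cells}
For each integer $K\ge1$, the unit $\ell_1$-ball is covered by at most $e^{2H(K)}$ sets of Gaussian width at most $2\sqrt{H(K)/K}$.
\end{lemma}

\begin{lemma}[A projection that shrinks all neurons]\label{lem:proj}
Let $m\in[d]$ and $\delta\in(0,1]$, with $\delta=1$ if $m<d$. Put
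\[
r:=\delta/\sqrt m,\qquad\eta:=\delta/m,\qquad\mu:=\delta^{1/2}m^{-1/4},\qquad D:=(ed/m)^{13m}\delta^{1-d}.
\]
There are at most $D$ balls $\mathbb B(v,r)$ that cover $\mathbb S$, and an orthogonal projection $Q$ on $L_2(\mathcal N(0,I_d))$ whose kernel has dimension at most $D$, such that
\begin{enumerate}
\item[(i)] $\|Q\phi_w\|\le C\mu\eta$ for all $w\in\mathbb S$;
\item[(ii)] $\|Q(\phi_w-\phi_{w'})\|\le C\mu|w-w'|_2$ whenever $w,w'$ lie in the same ball, and for all $w,w'\in\R^d$ if $\delta=1$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Entropy after projection]\label{lem:projent}\leavevmode
\begin{enumerate}
\item[(i)] The projection of Lemma~\ref{lem:proj} satisfies $\log N(\eps,Q\G)\le3D+C\delta^3m^{-5/2}H(m^2)/\eps^2$.
\item[(ii)] If $Q$ is any orthogonal projection for which $w\mapsto Q\phi_w$ is $\mu$-Lipschitz on $\R^d$, then
\[
\log N(\eps,Q\G)\le C(\mu/\eps)^2\min\bigl\{\log d,\ \log(e+hd\eps^2/\mu^2)\bigr\}.
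\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Empirical and population norms]\label{lem:transfer}
For every $f_0\in\F/V$,
\[
\E\sup_{\Delta\in\F/V-f_0}\bigl(\|\Delta\|^2-2\|\Delta\|_n^2\bigr)\le C\log^7(nd)/n .
\]
\end{lemma}

\section{Proofs}\label{app:B}

\subsection{Proof of Lemma~\ref{lem:pack}}
\begin{proof}
We may ignore the requirement $|\A|\ge10$: a smaller packing can be replaced by $\{\phi(x_1),\dots,\phi(x_{10})\}$, whose pairwise distances are $\sqrt{1-1/\pi}$.

\emph{Step 1: parameters.} Put
\[
t:=1/\eps,\quad m:=m(t),\quad k_*:=m^{-5/2}t^p,\quad k:=\min\{h,\lceil k_*\rceil\},\quad M:=m\bigl((2t^2)^6\bigr).
\]
Lemma~\ref{lem:elem} gives $M\asymp m$ and $k_*\ge c$. Hence $k\le Ck_*$, and also $k\le2t^2$. The assumption implies
\begin{equation}\label{eq:hyp}
hd\ge\En(\eps)\ge ck_*\min\{m^2,d\}.
\end{equation}
We will use the following fact. If $z,z'\perp v$ and $|z|_2,|z'|_2\le|v|_2$, the cosine $\rho$ of the angle between $v+z$ and $v+z'$ satisfies
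\begin{equation}\label{eq:cos}
1-\rho^2=\frac{|v|_2^2|z-z'|_2^2+|z|_2^2|z'|_2^2-(z^\top z')^2}{|v+z|_2^2\,|v+z'|_2^2}\ge\frac{|z-z'|_2^2}{4|v|_2^2}.
\end{equation}

\emph{Step 2: the construction for $M\le d/100$.}
Let $d_0:=\lfloor d/2\rfloor$. Take $M$ disjoint blocks in $[d_0]$ of size $A:=\lfloor d_0/M\rfloor\ge0.4d/M$, and consider the sets with one element in each block. Each of them shares more than $M/2$ elements with at most $2^MA^{M/2}$ such sets. A greedy choice thus gives at least
\[
(A/4)^{M/2}\ge\bigl(d/(10M)\bigr)^{M/2}\ge(ed/M)^{M/6}\ge2t^2\ge k
\]
sets with pairwise intersections of size at most $M/2$. Fix $k$ of them, $S_1,\dots,S_k$, and define the skeletons $v_i:=\one_{S_i}/M$.

For the perturbations, let
\[
B:=\max\{M^2,\lceil m^2k_*/k\rceil\}\asymp m^2k_*/k,\qquad b:=\min\{B,d_0\}\ge M .
\]
Take $b$ disjoint blocks of size $\lfloor d_0/b\rfloor$ in $[d]\setminus[d_0]$. A symbol of a block is a vector $je_l/\sqrt{Bb}$, where $l$ is in the block and $j$ is an integer with $1\le|j|\le\sqrt{B/b}$. Each block has $a:=2\lfloor d_0/b\rfloor\lfloor\sqrt{B/b}\rfloor$ symbols. Since $a\ge\max\{2,d_0/B,\sqrt{B/d}\}$, Lemma~\ref{lem:elem} gives $b\log a\ge cH(B)$.

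A perturbation $z$ is a sum of one symbol from each block. Then $|z|_1\le1$ and $|z|_2^2\le1/b\le|v_i|_2^2$. Given perturbations $z_1,\dots,z_k$, define
\[
w_i:=\frac{v_i+z_i}{|v_i+z_i|_2},\qquad g:=\frac1{2k\sqrt M}\sum_{i=1}^k\phi_{w_i}.
\]
As $|w_i|_1\le2\sqrt M$ and $k\le h$, we have $g\in\G^+$. Let $\A$ consist of the functions whose $kb$ symbols form a word of the code in Lemma~\ref{lem:gv}.

\emph{Step 3: separation.}
Take two different words, with functions $g,g'$, and let $n_i$ be the number of blocks in which $z_i$ and $z_i'$ differ. Let $\Omega_i\subset[d]^{4M}$ contain the tuples whose entries in $[d_0]$ form a subset of $S_i$ with more than $M/2$ elements. For $j\ne i$, every tuple in $\Omega_i$ has an entry in $S_i\setminus S_j$. Hence the sets $\Omega_i$ are disjoint, and $w_j^{\otimes4M}$ and $(w_j')^{\otimes4M}$ vanish on $\Omega_i$.

Let $T_i,T_i'$ be the restrictions of $w_i^{\otimes4M},(w_i')^{\otimes4M}$ to $\Omega_i$. Then $|T_i|_2^2$ is the probability that $4M$ independent draws from the distribution $(w_{il}^2)_{l\in[d]}$ hit more than half of $S_i$. Each element of $S_i$ has probability at least $1/(2M)$, so at most $Me^{-2}$ elements are missed on average. Markov's inequality gives $|T_i|_2^2\ge1-2e^{-2}\ge1/2$, and the same holds for $T_i'$.

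Put $\rho_i:=w_i^\top w_i'$ and let $q\ge6M$. We 1.~restrict to the sets $\Omega_i\times[d]^{q-4M}$, 2.~use $2|\langle T_i,T_i'\rangle|\le|T_i|_2^2+|T_i'|_2^2$, 3.~apply \eqref{eq:cos} with $|z_i-z_i'|_2^2\ge n_i/(Bb)$, and 4.~use $M^2n_i\le Bb$ and $\sum_in_i\ge kb/4$ to obtain
\begin{align*}
\Bigl|\sum_i\bigl(w_i^{\otimes q}-(w_i')^{\otimes q}\bigr)\Bigr|_2^2
&\ge\sum_i\bigl(|T_i|_2^2+|T_i'|_2^2-2\langle T_i,T_i'\rangle\rho_i^{q-4M}\bigr)\\
&\ge\sum_i\bigl(1-\rho_i^{2M}\bigr)
\ge\sum_i\bigl(1-e^{-M^2n_i/(4Bb)}\bigr)
\ge\frac{M^2k}{32B}.
\end{align*}
Lemma~\ref{lem:herm}(ii) with $K=6M$ now gives
\[
\|g-g'\|^2\ge cM^{-1/2}/(kB)\ge ct^{-p}\ge c\eps^2 .
\]

\emph{Step 4: cardinality.}
We have $\log|\A|\ge ckH(B)\ge cm^{-1/2}t^pH(B)/B$. If $k=\lceil k_*\rceil$ or $m^2\ge d$, then $k\asymp k_*$, by \eqref{eq:hyp} in the second case. So $B\asymp m^2$ and $H(B)/B\asymp H(m^2)/m^2$. Otherwise, $k=h$ and $m^2<d$, and \eqref{eq:hyp} gives $B\le Cd$. Then
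\[
H(B)/B\asymp\log(e+d/B)\ge c\log(e+hd\sqrt m\,\eps^2).
\]
In all cases, $\log|\A|\ge c\En(\eps)$.

\emph{Step 5: the case $M>d/100$.}
Now $m\asymp d$, and $k\asymp k_*$ by \eqref{eq:hyp}. Let $\delta:=k^{-1/(d-1)}/8$. By comparing volumes, the ball of radius $1/2$ in $\R^{d-1}$ contains points $u_1,\dots,u_k$ with pairwise distances at least $4\delta$. Let each coordinate of $z_i\in\R^{d-1}$ range over $\{j\delta/d:j\in\mathbb Z,\ 1\le|j|\le\sqrt d\}$, so that $|z_i|_2\le\delta$. Define
\[
w_i:=\frac{(1,u_i+z_i)}{|(1,u_i+z_i)|_2},\qquad g:=\frac1{k\sqrt d}\sum_{i=1}^k\phi_{w_i}\in\G^+ .
\]
Choose the $k(d-1)$ coordinates from the code in Lemma~\ref{lem:gv}. The logarithm of the number of words is at least $ckd\log d\ge ck_*H(m^2)\ge c\En(\eps)$.

For two different words, let $n_i$ count the coordinates in which $z_i$ and $z_i'$ differ. Let $q\ge K:=8d/\delta^2$ and $\Delta_i:=w_i^{\otimes q}-(w_i')^{\otimes q}$. By \eqref{eq:cos} with $v=e_1$,
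\[
\sum_i|\Delta_i|_2^2\ge\sum_i2\bigl(1-e^{-q|z_i-z_i'|_2^2/8}\bigr)\ge\sum_i2\bigl(1-e^{-n_i/d}\bigr)\ge\sum_i\frac{n_i}d\ge\frac k5 .
\]
For fixed $i$ and an integer $l\ge1$, at most $(2l+3)^{d-1}\le5^{ld}$ indices $j$ satisfy $4\delta l\le|u_i-u_j|_2<4\delta(l+1)$. For these, the perturbed points are at least $2\delta l$ apart, and \eqref{eq:cos} gives $|\langle\Delta_i,\Delta_j\rangle|\le4e^{-4dl^2}$. The cross terms therefore total at most $4k\sum_{l\ge1}(5e^{-4})^{ld}\le k/10$. So $|\sum_i\Delta_i|_2^2\ge k/10$, and Lemma~\ref{lem:herm}(ii) yields
\[
\|g-g'\|^2\ge c\,d^{-5/2}\delta^3/k\ge c\,d^{-5/2}k_*^{-2/p}=c\,d^{-5/2}m^{5/p}\eps^2\ge c\eps^2 ,
\]
as desired.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}
\begin{proof}
\emph{Step 1: the choice of a projection.}
Let $t:=1/\eps\ge1$. By Lemma~\ref{lem:reg}, $\En(\eps)\ge ct^{5/4}$. We claim that some orthogonal projection $Q$ satisfies
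\begin{equation}\label{eq:claim}
\dim\ker Q+\log N(\eps,Q\G)\le C\En(\eps).
\end{equation}
Note that $t^2\asymp t^p$ for $t\le e^{13d}$, because $2-p=6/(d+2)$.

If $t\le(ed)^{13}$, then $m(t)\le C$. The identity satisfies \eqref{eq:claim} by Lemma~\ref{lem:projent}(ii) with $\mu=1$.

If $(ed)^{13}<t\le e^{13d}$, apply Lemma~\ref{lem:proj} with $\delta=1$ and the largest $m\in[d]$ such that $(ed/m)^{13m}\le t$. Then $D\le t$. Also $m(t^{1/13})/2\le m\le m(t)$, so $m\asymp m(t)$. The two parts of Lemma~\ref{lem:projent} give the two terms of the minimum in $\Gamma$, and \eqref{eq:claim} follows.

If $t>e^{13d}$, then $m(t)=d$ and $\En(\eps)\asymp d^{-5/2}H(d^2)t^p$. Apply Lemma~\ref{lem:proj} with $m=d$ and $\delta=e^{16}t^{-2/(d+2)}$, which is less than one since $d\ge10$. Then $D=e^{16-3d}t^p\le d^{-3/2}t^p\le\En(\eps)$ and $\delta^3t^2=e^{48}t^p$. So Lemma~\ref{lem:projent}(i) gives \eqref{eq:claim}.

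\emph{Step 2: one hidden layer.}
A ball of radius $4\eps$ in $\ker Q$ is covered by $9^{\dim\ker Q}$ balls of radius $\eps$. Hence
\[
N(2\eps,\G)\le N\bigl(\eps,(I-Q)\G\bigr)N(\eps,Q\G)\le N(4\eps,\G)\,e^{C\En(\eps)} .
\]
We iterate until the radius exceeds one, where the covering number is one. By \eqref{eq:reg}, the exponents are dominated by a geometric series, and we get $\log N(\eps,\G)\le C\En(\eps)$ for all $\eps\in(0,1]$.

\emph{Step 3: any depth.}
Lemma~\ref{lem:depth}, Step~2, and \eqref{eq:reg} give
\[
\log N(12\eps,\F/V)\le Ct\log(et)+C\En(\eps)\sum_{j\ge1}j^{-9/8}\le C\En(\eps).
\]
Replacing $\eps$ by $\eps/12$ and using \eqref{eq:reg} once more concludes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:depth}}
\begin{proof}
The inequality of arithmetic and geometric means gives $\prod_{l=1}^L|W^l|_1\le(v_s/L)^L$. By homogeneity, each $f\in\F/V$ is thus a network with $|W^l|_1\le1$ for all $l\ge1$ and with the rows of $W^0$ in the unit $\ell_1$-ball. For $L=1$, we have $f\in\G$, and the claims are immediate. Let $L\ge2$.

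\emph{Step 1: unfolding.}
The $i$th coordinate $g_i$ of $W^1\phi(W^0x)$ lies in $r_i\G$, where $r_i:=|W^1_{i,\cdot}|_1$ and $\sum_ir_i\le1$. For a path $\pi=(i_2,\dots,i_L)\in[h_2]\times\dots\times[h_L]$, set $i_{L+1}:=1$ and
\[
a_\pi:=\prod_{l=2}^L|W^l_{i_{l+1}i_l}|,\qquad y_\pi:=a_\pi g_{i_2},\qquad c_\pi:=a_\pi r_{i_2}.
\]
Then $y_\pi\in c_\pi\G$. Starting at the output, we repeatedly use
\[
a\sum_jW_{ij}\phi(z_j)=\sum_j\operatorname{sign}(W_{ij})\,\phi(a|W_{ij}|z_j)\qquad(a\ge0,\ \operatorname{sign}(0):=1).
\]
This gives $f=T((y_\pi)_\pi)$ for a formula $T$ that is built from addition, negation, and $\phi$, and that contains each variable once. By induction, $T(0)=0$ and $|T(y)-T(y')|\le|y-y'|_1$.

The matrices $A^l$ with entries $|W^l_{ij}|^{1/2}$ have Frobenius norm at most one, and the vector $(\sqrt{r_i})_i$ has Euclidean norm at most one. Therefore
\[
\sum_\pi\sqrt{c_\pi}=A^L\cdots A^2(\sqrt{r_i})_i\le1 .
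\]
In particular, $\sum_\pi c_\pi\le1$, so $f$ inherits the first three claims from $\G$. Moreover, the $j$th largest $c_\pi$ is at most $j^{-2}$. In this order, $y_j\in j^{-2}\G$.

\emph{Step 2: counting formulas.}
Elements of $\G$ have $L_2(\nu)$-norm at most one. Setting $y_j=0$ for $j>J$ thus changes $f$ by at most $\sum_{j>J}j^{-2}\le\eps$.

Any composition of negations and copies of $\phi$ is one of the seven maps $t\mapsto0,\pm t,\pm\phi(t),\pm\phi(-t)$. After deleting the subformulas without variables, we can therefore describe the remaining formula by a binary tree of additions with $J$ labeled leaves and one of the seven maps at each node. (If there are fewer than $J$ paths, we attach dummy variables through the zero map.) There are at most $4^JJ!\,7^{2J}\le(196J)^J$ such descriptions.

Finally, we replace each $j^2y_j$ by a center of an $\eps j^{9/10}$-cover of $\G$. The additional error is at most $\eps\sum_jj^{-11/10}\le11\eps$, as desired.
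\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:elem} and~\ref{lem:reg}}
\begin{proof}[Proof of Lemma~\ref{lem:elem}]
(i) The function $H(b)=\sum_{j=1}^d\log(1+b/j)$ is increasing and concave with $H(0)=0$. The estimates for $H$ follow from $(N/j)^j\le\binom Nj\le(eN/j)^j$ with $N=d+b$ and $j=\min\{b,d\}$. The bounds for $\Gamma$ follow from $1/d\le H(d^2)/d^2\le H(m^2)/m^2\le H(1)$.

(ii) The first two claims hold because $(ed/m)^m$ increases on $[1,d]$ and is at least $e^m$. Let $m=m(t)$ and $J=\lceil4A^2\rceil$. We show that $m(t')\le Jm$. This is clear if $Jm\ge d$. Otherwise, $(ed/m)^m\ge\max\{t,ed\}$, and
\[
\log\frac{ed}m\le(1+\log J)\log\frac{ed}{Jm}\le2\sqrt J\log\frac{ed}{Jm}.
\]
Hence $Jm\log(ed/(Jm))\ge Am\log(ed/m)\ge\log t'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
The value of $\En(1)$ follows from $m(1)=1$. By Lemma~\ref{lem:elem}(ii), replacing $\eps$ by $\eps/\lambda$ multiplies $m$ by a factor in $[1,5(1+\log\lambda)^2]$. It thus multiplies $y=hd\sqrt m\,\eps^2$ by a factor in $[\lambda^{-2},C]$, and $\log(e+y)$ by a factor in $[(1+2\log\lambda)^{-1},C]$. So $\Gamma$ is multiplied by a factor in $[c(1+\log\lambda)^{-5},C]$. Since $3/2\le p\le2$, this proves \eqref{eq:reg}.

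Now let $m=m(s)$, $y=hdm^{1/4}/\sqrt s$, $\gamma=\Gamma(m,y)$, and $\eps=\sqrt\psi$. If $\psi=1$, then $s\le\max\{1,\gamma\}\le\En(1)$. Suppose that $\psi<1$. Then $s>1$, because $\gamma\ge1$ when $m=1$. Since $(d+2)/(2d+1)=2/(2+p)$ and $d^{-3/2}\le\gamma\le d$,
\[
s\eps^{2+p}=\gamma^{1-3/(2d+4)}\asymp\gamma .
\]
Also $1/\eps\le\sqrt{sd}$ and $s\le d\eps^{-4}$, so $m(1/\eps)\asymp m$. It remains to show that $\Gamma(m,y')\asymp\gamma$ for $y':=hd\sqrt m\,\eps^2$.

If $m^2\ge d$, then $H(m^2)/m^2\le C$, and both sides have order $m^{-5/2}H(m^2)$. If $m^2<d$, then $s\le e^d$, so $\eps^2\asymp\sqrt{\gamma/s}$ and $y'\asymp y(\sqrt m\,\gamma)^{1/2}$. In this case $\log2\le\sqrt m\,\gamma\le\log(e+y)$, whence $\log(e+y')\asymp\log(e+y)$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:herm} and~\ref{lem:cells}}
\begin{proof}[Proof of Lemma~\ref{lem:herm}]
(i) For standard normal $Z,Z'$ with correlation $\rho\in[0,1]$, we have $\sum_q\alpha_q(b)^2\rho^q=\mathbb P(Z>-b,Z'>-b)$. The derivative of this probability in $\rho$ is the joint density at $(-b,-b)$ \citep{P54}, which equals $e^{-b^2/(1+\rho)}/(2\pi\sqrt{1-\rho^2})$. Integration gives
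\[
\sum_q\alpha_q(b)^2(1-\rho^q)\le e^{-b^2/2}\arccos(\rho)/(2\pi).
\]
The choice $\rho=1-1/m$ proves the first bound. The second follows from it, since Gaussian integration by parts gives $\beta_q(b)=\alpha_{q-1}(b)/\sqrt q$.

(ii) For unit vectors, $\E[P_q(w^\top x)P_{q'}(w'^\top x)]=\one\{q=q'\}(w^\top w')^q$. The left-hand side therefore equals $\sum_q\beta_q(0)^2|\sum_ia_iw_i^{\otimes q}|_2^2$. For even $q\ge2$, we have $\beta_q(0)^2=((q-3)!!)^2/(2\pi\,q!)\ge cq^{-5/2}$. It remains to sum over the even $q\ge K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
The ball contains at most $2^{\min\{K,d\}}\binom{d+K}d\le e^{2H(K)}$ points of $\mathbb Z^d/K$. Rounding toward zero shows that it is covered by the translates, by these points, of
\[
Z_K:=\{z:|z|_\infty\le1/K,\ |z|_1\le1\}.
\]
The vertices of $Z_K$ are among the same lattice points and have Euclidean norm at most $K^{-1/2}$. The standard bound for Gaussian maxima gives $\omega(Z_K)\le2\sqrt{H(K)/K}$.
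\end{proof}

\subsection{Proof of Lemma~\ref{lem:proj}}
\begin{proof}
\emph{Step 1: the balls.}
Let $K:=\lceil2m/\delta\rceil$ and $\mathcal V:=\mathbb S\cap(\mathbb Z^d/K)$. We can round the coordinates of any $w\in\mathbb S$ up or down to get $v\in\mathcal V$ with $|w-v|_\infty\le1/K$. Then $|w-v|_2^2\le\min\{2/K,d/K^2\}\le r^2$. Moreover, $|\mathcal V|\le2^{\min\{K,d\}}\binom{K+d-1}{d-1}$. This is at most $(3ed/m)^{2m}$ if $\delta=1$, and at most $(6e)^d\delta^{1-d}$ if $m=d$. In both cases,
\[
|\mathcal V|\le(ed/m)^{5m}\delta^{1-d}.
\]
Let $\mathcal C_v$ be the cone of vectors at angle at most $\pi\delta$ from $v$, including the origin. If $\delta=1$, it equals $\R^d$. If $\delta<1$, then $r=\delta/\sqrt d\le\delta|v|_2$. So $\mathbb B(v,r)\subset\mathcal C_v$ in both cases.

\emph{Step 2: the projection.}
Call $\theta$ a grid angle if $\theta=j\eta$ for an integer $0\le j\le\pi m$. Note that $\theta<\pi$. For a standard normal $Z$, put
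\[
a_{\theta,q}(t):=\E\bigl[\one\{t\cos\theta+Z\sin\theta>0\}P_q(Z)\bigr].
\]
Let $E$ be the span of the functions $a_{\theta,q}(v^\top x/|v|_2)\,R(x)$, where $v\in\mathcal V$, $\theta$ is a grid angle, $0\le q\le m+1$, and $R$ is a polynomial of degree at most $m+1$. Then
\[
\dim E\le|\mathcal V|\cdot5m(m+2)\binom{d+2m}{2m}\le|\mathcal V|\,e^{3m}(ed/m)^{5m}\le D .
\]
Let $Q$ be the orthogonal projection onto $E^\perp$.

\emph{Step 3: directions at a grid angle.}
Let $w=\cos\theta\;v/|v|_2+\sin\theta\;z$, where $\theta$ is a grid angle and $z\perp v$ is a unit vector. Write $\one_w(x):=\one\{w^\top x>0\}$. We claim that, for every unit vector $u$,
\begin{equation}\label{eq:grid}
\|Q(\one_w\,u^\top x)\|^2\le Cm^{-1/2}\sin\theta,\qquad\|Q\phi_w\|^2\le Cm^{-3/2}\sin^3\theta .
\end{equation}
For $\theta=0$, both functions lie in $E$. Let $\theta>0$, and put
\[
T:=v^\top x/|v|_2,\qquad Z:=z^\top x,\qquad b:=T\cot\theta,\qquad u_1:=u^\top z,\qquad Y:=u^\top x-u_1Z .
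\]
Then $Z$ is independent of $(T,Y)$, and
\begin{equation}\label{eq:dec}
\one_w\,u^\top x=\one\{Z+b>0\}(u_1Z+Y)=u_1\phi(Z+b)+(Y-u_1b)\one\{Z+b>0\}.
\end{equation}
We expand this function in the polynomials $P_q(Z)$, given $(T,Y)$. By the three-term recurrence, the part of degree at most $m$ is
\[
\sum_{q=0}^mP_q(Z)\Bigl[u_1\bigl(\sqrt{q+1}\,a_{\theta,q+1}(T)+\sqrt q\,a_{\theta,q-1}(T)\bigr)+Ya_{\theta,q}(T)\Bigr],
\]
which belongs to $E$. To bound the rest, we 1.~apply Lemma~\ref{lem:herm}(i) to the right-hand side of \eqref{eq:dec}, 2.~use $\E[Y^2\mid T]\le1+T^2$, and 3.~evaluate the Gaussian integral:
\begin{align*}
\|Q(\one_w\,u^\top x)\|^2&\le Cm^{-1/2}\,\E\bigl[(1+Y^2+b^2)e^{-b^2/2}\bigr]\\
&\le Cm^{-1/2}\,\E\bigl[(1+T^2)e^{-b^2/4}\bigr]\\
&\le Cm^{-1/2}\bigl(1+\tfrac12\cot^2\theta\bigr)^{-1/2}\le Cm^{-1/2}\sin\theta .
\end{align*}
For $u=w$, the function in \eqref{eq:dec} is $\phi_w=\sin\theta\;\phi(Z+b)$. The same argument then gives $\|Q\phi_w\|^2\le Cm^{-3/2}\sin^2\theta\;\E e^{-b^2/2}=Cm^{-3/2}\sin^3\theta$. This proves \eqref{eq:grid}.

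\emph{Step 4: all directions.}
Let $w\in\mathcal C_v\setminus\{0\}$. Rotate it toward $v$ by an angle of at most $\eta$ to get a vector $\tilde w$ at a grid angle $\theta\le\pi\delta$. The event $\{\one_w\ne\one_{\tilde w}\}$ has probability at most $\eta/\pi$. It depends only on the polar angle of $x$ in the plane of the rotation, which is independent of the radius in that plane and of the component of $x$ orthogonal to it. Hence $\|(\one_w-\one_{\tilde w})u^\top x\|^2\le C\eta|u|_2^2$. Since $\eta\le\mu^2$ and $\sin\theta\le\pi\delta$, \eqref{eq:grid} implies
\[
\|Q(\one_w\,u^\top x)\|\le C\mu|u|_2\qquad\text{for all }w\in\mathcal C_v,\ u\in\R^d .
\]
Along a segment or an arc $(w_\tau)_{\tau\in[0,1]}$ in $\mathcal C_v$, we have $\phi_{w_1}-\phi_{w_0}=\int_0^1\one_{w_\tau}\dot w_\tau^\top x\,d\tau$. So $\|Q(\phi_{w_1}-\phi_{w_0})\|$ is at most $C\mu$ times the length of the path. This proves (ii).

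For (i), let $w\in\mathbb S\cap\mathbb B(v,r)$. Since $|w|_2\le1$, the arc from $w$ to $\tilde w$ has length at most $\eta$, and $\|Q(\phi_w-\phi_{\tilde w})\|\le C\mu\eta$. The distance of $\tilde w$ from the line through $v$ is $|\tilde w|_2\sin\theta\le r+\eta\le2r$. By \eqref{eq:grid} and homogeneity,
\[
\|Q\phi_{\tilde w}\|^2\le Cm^{-3/2}|\tilde w|_2^2\sin^3\theta\le Cm^{-3/2}r^2\delta=C\mu^2\eta^2 ,
\]
as desired.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:projent}}
\begin{proof}
(i) Each set $\mathbb S\cap\mathbb B(v,r)$ is a union of at most $e^{CH(m^2)}$ pieces of width at most $C\eta\sqrt{H(m^2)}$. If $\delta=1$, this is Lemma~\ref{lem:cells} with $K=m^2$. If $m=d$, cover the ball by $(3\sqrt d)^d$ balls of radius $\eta$, and use $H(d^2)\ge d\log(d+1)$.

Let $T_v:=\{\pm Q\phi_w:w\in\mathbb S\cap\mathbb B(v,r)\}$. We bound the width of the image of each piece by Lemmas~\ref{lem:proj}(ii) and~\ref{lem:gauss}(i), and we pass to the union by Lemmas~\ref{lem:proj}(i) and~\ref{lem:gauss}(ii). This gives
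\[
\omega(T_v)\le C\mu\eta\sqrt{H(m^2)} .
\]
Let $M\le D$ be the number of balls. By homogeneity, each element of $Q\G$ lies in $\sum_va_v\operatorname{conv}(T_v)$ for some $a_v\ge0$ with $\sum_va_v\le1$. Since $0\in\operatorname{conv}(T_v)$, it also lies in $\sum_v(n_v/M)\operatorname{conv}(T_v)$, where $n_v:=\lceil Ma_v\rceil$ and $\sum_vn_v\le2M$. There are at most $\binom{3M}M\le e^{3D}$ such sets, and each has width at most $2\max_v\omega(T_v)$. Lemma~\ref{lem:gauss}(iii) and $\mu^2\eta^2=\delta^3m^{-5/2}$ give the claim.

(ii) Lemma~\ref{lem:gauss} gives $\omega(Q\G)\le C\mu\sqrt{\log d}$, and hence the first term of the minimum. Let $K:=\lfloor\mu^2/(h\eps^2)\rfloor$. If $K=0$, the second term exceeds the first, so assume $K\ge1$.

Splitting each $a_i\phi_{w_i}$ into $\lceil h|a_i|\rceil$ equal terms and padding with zeros, we can write every element of $\G$ as $h^{-1}\sum_{i=1}^{2h}\pm\phi_{w_i'}$ with $|w_i'|_1\le1$. Fix the signs, and fix for each $w_i'$ a cell of Lemma~\ref{lem:cells}. This covers $Q\G$ by $e^{ChH(K)}$ sets of width at most $C\mu\sqrt{H(K)/K}$. Therefore
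\[
\log N(\eps,Q\G)\le ChH(K)+C\frac{\mu^2H(K)}{\eps^2K}\le C\frac{\mu^2}{\eps^2}\log\Bigl(e+\frac dK\Bigr),
\]
and it remains to note that $d/K\le2hd\eps^2/\mu^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:transfer}}
\begin{proof}
Since $\|\Delta\|\le2$, we may assume $n\ge3$. Let $\nu$ be the empirical measure of any $n$ points in $[-1,1]^d$. In $L_2(\nu)$, the neurons $\phi_w$ with $|w|_1\le1$ are a $1$-Lipschitz image of the convex hull of the $2d$ signed coordinate functions. Lemma~\ref{lem:gauss} gives $\log N(\eps,\G)\le C\log(d)/\eps^2$, and Lemma~\ref{lem:depth} extends this bound to $\F/V$. By Dudley's entropy integral, truncated at $n^{-1/2}$, the empirical Rademacher complexity of $\F/V-f_0$ is at most $C\sqrt{\log(d)/n}\,\log n$.

Let $B^2:=10\log(nd)$ and $\Omega:=[-B,B]^d$. By homogeneity, $\mathfrak R_n\le CB\sqrt{\log(d)/n}\,\log n$ on $\Omega$, and $|\Delta|\le2B$ there. We apply Lemma~\ref{lem:sst} to the points $x_i\one\{x_i\in\Omega\}$ and use $\Delta(0)=0$. With probability at least $1-1/n$, all $\Delta$ satisfy
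\[
\E[\Delta^2\one_\Omega]\le2\|\Delta\|_n^2+C\log^7(nd)/n .
\]
The Poincar\'e bound in Section~\ref{sec:proof} gives $\E\Delta^4\le80$, so $\E[\Delta^2\one_{\Omega^c}]\le(160\,d\,e^{-B^2/2})^{1/2}\le C/n$. The exceptional event contributes at most $4/n$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:iff} and~\ref{cor:n}}
\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Here, constants may depend on the sequence. Under the three conditions, eventually $hd\ge\sqrt s$, $m(s)$ is bounded, and $\psi$ has order $\sqrt{\log(d)/s}$. Theorem~\ref{thm:main} and Step~4 of its proof give the claimed rate.

Conversely, if $\Risk$ has this order, \eqref{eq:upper} forces $\psi\ge c\sqrt{\log(d)/s}$. Since $\psi\le1$, the first condition holds. Then $s\ge1$ eventually, and the factor $\Gamma$ in \eqref{eq:psi} must be at least $c\log d$. As $\Gamma\le m^{-1/2}\log(d+1)$, the sequence $m(s)$ is bounded, which gives the second condition. The third follows from $\Gamma\le\log(e+hdm^{1/4}/\sqrt s)$.
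\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:n}]
Let $\lambda$ be a large numerical constant. For $\eps=\lambda\varepsilon/V\le1$, we have $\En(\eps)\le\eps^{-2}\log(d+1)\le hd$. By \eqref{eq:loweps} and \eqref{eq:reg}, $\Risk\le\varepsilon^2$ requires $n\ge c\sigma^2\En(\varepsilon/V)/\varepsilon^2$. By \eqref{eq:upeps} with $\eps=\varepsilon/(\lambda V)$ and $s\le n$, a constant multiple of this sample size suffices. Finally, $h\ge(V/\varepsilon)^2$ gives $\En(\varepsilon/V)=m^{-5/2}H(m^2)(V/\varepsilon)^p$, and $p+2=4-6/(d+2)$.
\end{proof}

\end{document}
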